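# A SHORT PROOF OF THE THRESHOLD THEOREM FOR MASTER FUNDS WITH GENERAL DEVIATION MEASURES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rockafellar, Uryasev and Zabarankin showed that, when a general deviation measure replaces standard deviation in portfolio optimization, two thresholds for the risk-free rate govern whether the optimal risky position is net long, net short, or of price zero. They also expressed the thresholds through Lagrange multipliers. The setting is a one-period market with unrestricted short sales and finitely many risky instruments. No nonzero combination of these instruments is risk-free, their expected returns are not all equal, and long and short positions in them have finite deviation.

An elementary proof of the whole theorem is given here under the same assumptions. The thresholds are defined by explicit formulas, and every portfolio is compared with the best portfolio of price zero. Once minimizers are known to exist, this takes only rescaling and one application of subadditivity. No subgradients, directional derivatives or duality theorems are used. The argument also tells exactly when a master fund exists at a threshold. The accompanying one-fund and tangency theorems are proved as well.

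**Keywords:** *deviation measures, portfolio optimization, one-fund theorem, master fund, basic fund, threshold rates, efficient frontier.*

## 1 Introduction

In the mean-variance theory of Markowitz [8] and Tobin [13], one risky fund, combined with the risk-free instrument, serves every target for expected gain. Whether that fund can be scaled to cost one dollar depends on the risk-free rate. As Merton's analysis [9] shows, the dividing value is the expected return of the minimum-variance portfolio.

Rockafellar, Uryasev and Zabarankin [11] extended this theory to general *deviation measures*, which may be neither symmetric nor differentiable. The one-fund theorem carries over by a scaling argument. Their deeper result is the *threshold theorem* [11, Theorem 5], with its consequence for master funds [11, Theorem 6].¹ It provides rates $\hat r_0^-\le \hat r_0^+$ such that every optimal fund has positive price when the risk-free rate is below $\hat r_0^-$, negative price when it is above $\hat r_0^+$, and price zero when it is strictly between them. It also determines both rates from the Lagrange multipliers of an auxiliary problem.

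The proof in [11] studies the minimum deviation as a convex function of price and expected gain. It restricts that function to a line and locates the minimizers by one-sided derivatives. To compute those derivatives it calls on convex analysis for the existence of multipliers, their identification with subgradients, and the maximum formula for directional derivatives. The companion paper [12] develops optimality conditions for master funds. Maier-Paape and Zhu [7, Theorem 5.1] reprove the one-fund theorem for finitely many scenarios, again through multipliers and subgradients. We know of no proof of the general threshold theorem other than the original one.

Our proof rests on the observation that the expected excess gain of a portfolio of price zero does not depend on the risk-free rate. The best such portfolio is therefore a benchmark available at every rate. We define $\hat r_0^-$ as the rate below which some net long position beats the benchmark, and $\hat r_0^+$ as the rate above which some net short position does. A unit long position plus a unit short position has price zero, and this forces $\hat r_0^-\le\hat r_0^+$. The rest of the theorem, including the existence and description of the multipliers, comes from reading off signs. The only theorem of analysis we use is that a continuous function attains its minimum on a nonempty compact set.

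The ingredients have a history. The inequality that orders the thresholds is the one in the one-dimensional extension step of Helly, Hahn and Banach [4, 3, 1]; it takes one line and is written out below. In finance, arguments of that kind underlie the good-deal bounds of Černý and Hodges [2] and of Jaschke and Küchler [6]. For standard deviation, the optimal portfolio of price zero is studied by Partovi [10]. The compactness and scaling arguments of Sections 2 and 3 are standard; cf. [11] and [5, Theorem 3.11]. Our threshold formulas can also be extracted, after the fact, from Theorem 4 and the corollary to Theorem 5 in [11]. The contribution here is to show that starting from these formulas makes the convex-analytic machinery unnecessary.

The main proof is in Section 4. Together with Sections 3 and 5, it establishes Theorems 2–6 of [11] without assuming any result of that paper. Section 6 shows that the borderline possibilities allowed by those theorems do occur.

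¹ Statements in [11] are numbered as in the version of July 5, 2004.

## 2 Deviation and Portfolio Framework

We adopt the model of [11]. Let $\mathcal L^2(\Omega)$ be the space of square-integrable random variables on a probability space. A *deviation measure* is a functional $\mathcal D:\mathcal L^2(\Omega)\to[0,\infty]$ such that

- (D1) $\mathcal D(X+C)=\mathcal D(X)$ for constants $C$;
- (D2) $\mathcal D(0)=0$ and $\mathcal D(\lambda X)=\lambda\mathcal D(X)$ for $\lambda>0$;
- (D3) $\mathcal D(X+X')\le\mathcal D(X)+\mathcal D(X')$;
- (D4) $\mathcal D(X)>0$ exactly when $X$ is nonconstant.

The market has a risk-free rate $r_0\in\mathbb R$ and risky rates of return $r=(r_1,\dots,r_n)$, with $r_i\in\mathcal L^2(\Omega)$ and means $\bar r=(\bar r_1,\dots,\bar r_n)$. We keep $r$ fixed and treat $r_0$ as a parameter. A *portfolio* is any vector $x\in\mathbb R^n$ of dollar amounts in the risky instruments. With $e=(1,\dots,1)$, its price, expected gain and deviation are

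$$p(x)=x^\top e,\qquad m(x)=x^\top\bar r,\qquad f(x)=\mathcal D(x^\top r).$$

The following conditions are in force throughout the paper.

**Basic Assumptions.**

- (A1) The gain $x^\top r$ is nonconstant for every $x\ne0$.
- (A2) At least two of the means $\bar r_i$ differ.
- (A3) All the values $\mathcal D(r_i)$ and $\mathcal D(-r_i)$ are finite.

**Proposition 1** (existence of minimizers). *The function $f$ is finite, continuous, positively homogeneous, subadditive, and positive except at $0$. It attains its minimum on every nonempty closed subset of $\mathbb R^n$. The linear map $(p,m):\mathbb R^n\to\mathbb R^2$ is onto.*

**Proof.** Homogeneity and subadditivity come from D2 and D3, and positivity from D4 and A1. Let $K$ be the largest of the values in A3. Then $f(x)\le K\|x\|_1$, so subadditivity gives $|f(x)-f(y)|\le K\|x-y\|_1$. Thus $f$ is continuous and has a minimum $k>0$ on the sphere $\|x\|_1=1$. It follows that $f(x)\ge k\|x\|_1$ for all $x$. The sets $\{f\le\delta\}$ are therefore compact, which yields attainment. Finally, A2 says that $e$ and $\bar r$ are linearly independent. $\square$

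## 3 Basic Funds and Master Funds

An investor who has one dollar and demands a risk premium $\Delta>0$ minimizes $\mathcal D(x_0r_0+x^\top r)$ subject to $x_0+p(x)=1$ and $x_0r_0+m(x)\ge r_0+\Delta$. Here $x_0$ is the amount held risk-free. By D1, substituting $x_0=1-p(x)$ turns this into

$$\mathcal P_0(\Delta):\qquad\text{minimize } f(x)\ \text{ subject to }\ \ell(x)\ge\Delta,$$

where $\ell(x)=m(x)-r_0\,p(x)$ is the expected excess gain.

**Definition 1** (funds [11]). *A* basic fund *is a solution to $\mathcal P_0(1)$, and the* basic deviation value *$\bar\delta$ is the optimal value in that problem. A* master fund of positive type *is a portfolio of price $1$ that solves $\mathcal P_0(\Delta^*)$ for some $\Delta^*>0$. A* master fund of negative type *is defined in the same way with price $-1$.*

**Theorem 1** (one-fund theorem).

(a) *Basic funds exist, $\bar\delta>0$, and every basic fund $\bar x$ has $\ell(\bar x)=1$.*

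(b) *For $\Delta>0$, the solutions to $\mathcal P_0(\Delta)$ are the portfolios $\Delta\bar x$ with $\bar x$ a basic fund. The deviation is then $\Delta\bar\delta$, and the amount held risk-free is $1-\Delta p(\bar x)$.*

(c) *The master funds are the portfolios $x^*=\bar x/|p(\bar x)|$ with $\bar x$ a basic fund of nonzero price. For such $x^*$ and $\Delta^*=\ell(x^*)$, the portfolio $(\Delta/\Delta^*)x^*$ solves $\mathcal P_0(\Delta)$. The amount held risk-free is $1-\Delta/\Delta^*$ for the positive type and $1+\Delta/\Delta^*$ for the negative type.*

(d) *One has*

$$f(x)\ge\bar\delta\,\ell(x)\quad\text{for all }x,\tag{1}$$

*and a nonzero $x$ gives equality if and only if it is a positive multiple of a basic fund.*

**Proof.** The set $\{\ell\ge1\}$ is closed, excludes $0$, and is nonempty because $(p,m)$ is onto. By Proposition 1, a basic fund $\bar x$ exists and $\bar\delta>0$. If $\ell(\bar x)>1$, then $\bar x/\ell(\bar x)$ would be feasible with smaller deviation. This proves (a).

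Multiplication by $\Delta$ maps $\{\ell\ge1\}$ onto $\{\ell\ge\Delta\}$ and multiplies $f$ by $\Delta$. This gives (b), and hence (c).

For (d), if $\ell(x)>0$, apply the definition of $\bar\delta$ to the feasible portfolio $x/\ell(x)$. If $\ell(x)\le0$ and $x\ne0$, then (1) is strict, and $x$ is not a positive multiple of a basic fund. $\square$

The existence of master funds is thus a question about the sign of $p(\bar x)$.

## 4 Thresholds for the Risk-Free Rate

For a price $\pi$ and an expected gain $\zeta$, consider the problem

$$\mathcal P(\pi,\zeta):\qquad\text{minimize } f(x)\ \text{ subject to }\ p(x)=\pi,\ \ m(x)=\zeta.$$

It has a solution by Proposition 1. Denote its optimal value by $d(\pi,\zeta)$. In this section only $\mathcal P(0,1)$ is needed. Fix a solution $z$ to it, which will be our benchmark, and put

$$c=d(0,1)=f(z)>0.$$

As in [11], the *Lagrange multiplier set* $M(0,1)$ consists of the pairs $(\rho,\eta)$ such that

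$$\inf_x\,\{f(x)-\rho\,p(x)+\eta\,[1-m(x)]\}=c.\tag{2}$$

We define the thresholds, which do not depend on $r_0$, by

$$\hat r_0^-=\sup_{p(u)=1}\Big\{m(u)-\frac{f(u)}c\Big\},\qquad \hat r_0^+=\inf_{p(v)=-1}\Big\{\frac{f(v)}c-m(v)\Big\}.\tag{3}$$

**Theorem 2** (threshold theorem). *The values in (3) are finite and satisfy $\hat r_0^-\le\hat r_0^+$. Moreover:*

(a) *Every basic fund $\bar x$ satisfies*

$$\begin{cases}p(\bar x)>0&\text{if } r_0<\hat r_0^-,\\ p(\bar x)=0&\text{if } \hat r_0^-<r_0<\hat r_0^+,\\ p(\bar x)<0&\text{if } r_0>\hat r_0^+.\end{cases}$$

(b) *One has $\bar\delta\le c$, with equality if and only if $\hat r_0^-\le r_0\le\hat r_0^+$. Throughout this closed interval, $z$ is a basic fund of price zero. At $r_0=\hat r_0^-$ there is also a basic fund of positive price if and only if the supremum in (3) is attained. At $r_0=\hat r_0^+$ there is also one of negative price if and only if the infimum in (3) is attained.*

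(c) *The multiplier set has the form $M(0,1)=[\rho^-,\rho^+]\times\{c\}$, and $\hat r_0^-=-\rho^+/c$, $\ \hat r_0^+=-\rho^-/c$.*

**Proof.** First,

$$f(x)\ge c\,m(x)\quad\text{whenever } p(x)=0.\tag{4}$$

This is trivial if $m(x)\le0$, and otherwise it holds because $x/m(x)$ is feasible in $\mathcal P(0,1)$. If $p(u)=1$ and $p(v)=-1$, then (4) gives $c\,m(u+v)\le f(u+v)\le f(u)+f(v)$, so that

$$m(u)-f(u)/c\ \le\ f(v)/c-m(v).$$

Hence the thresholds are finite and $\hat r_0^-\le\hat r_0^+$.

For $t\in\mathbb R$, consider the positively homogeneous function $h_t=f/c-m+t\,p$. By (3) and (4),

$$\inf_{p=1}h_t=t-\hat r_0^-,\qquad \inf_{p=0}h_t=0,\qquad \inf_{p=-1}h_t=\hat r_0^+-t.\tag{5}$$

Every portfolio is a positive multiple of one with price $1$, $0$ or $-1$. Therefore

$$h_t\ge0\ \text{ on }\mathbb R^n\quad\Longleftrightarrow\quad \hat r_0^-\le t\le\hat r_0^+.\tag{6}$$

*Part (b).* Write $h=h_{r_0}=f/c-\ell$. Since $\ell(z)=1$, we have $\bar\delta\le c$, and $z$ is a basic fund when equality holds. Every basic fund $\bar x$ therefore satisfies

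$$h(\bar x)=\bar\delta/c-1\le0.\tag{7}$$

If $h\ge0$, then $\bar\delta=c$ by (7). Conversely, if $\bar\delta=c$, then $h\ge0$ by (1). In view of (6), this proves the first two assertions. When $\bar\delta=c$, Theorem 1(d) identifies the nonzero solutions of $h(x)=0$ with the positive multiples of basic funds. At $r_0=\hat r_0^-$, a solution of price $1$ is the same thing as a maximizer in (3). At $r_0=\hat r_0^+$, a solution of price $-1$ is the same thing as a minimizer in (3).

*Part (a).* Comparing (7) with (5), after rescaling $\bar x$ if its price is nonzero, we get

$$\begin{aligned}p(\bar x)>0\ &\Longrightarrow\ r_0\le\hat r_0^-,\\ p(\bar x)=0\ &\Longrightarrow\ \bar\delta=c\ \Longrightarrow\ \hat r_0^-\le r_0\le\hat r_0^+,\\ p(\bar x)<0\ &\Longrightarrow\ r_0\ge\hat r_0^+.\end{aligned}\tag{8}$$

In each of the three cases in (a), only the stated sign is compatible with (8).

*Part (c).* The function $f-\rho p-\eta m$ is positively homogeneous, so its infimum is $0$ if it is nonnegative and $-\infty$ otherwise. Thus (2) holds exactly when $\eta=c$ and $f-\rho p-c\,m\ge0$. The last function is $c\,h_{-\rho/c}$. By (6), it is nonnegative exactly when $-c\,\hat r_0^+\le\rho\le-c\,\hat r_0^-$. $\square$

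Part (c) confirms that the numbers in (3) are the thresholds of [11].

**Theorem 3** (existence of master funds). *A master fund of positive type exists if and only if either $r_0<\hat r_0^-$, or $r_0=\hat r_0^-$ and the supremum in (3) is attained. A master fund of negative type exists if and only if either $r_0>\hat r_0^+$, or $r_0=\hat r_0^+$ and the infimum in (3) is attained. In particular, neither type exists when $\hat r_0^-<r_0<\hat r_0^+$.*

**Proof.** By Theorem 1(c), a master fund of a given type exists exactly when some basic fund has a price of that sign. Necessity follows from (8) and Theorem 2(b). Sufficiency follows from Theorem 2(a),(b) and the existence of basic funds. $\square$

## 5 Efficient Sets and Tangency

The geometry of efficient sets was not needed above, but it is now easy to recover. The *positive* and *negative efficient sets* are the curves

$$G^+=\{(\zeta,\,d(1,\zeta))\mid\zeta\in\mathbb R\},\qquad G^-=\{(-\zeta,\,-d(-1,\zeta))\mid\zeta\in\mathbb R\}.$$

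Adding a multiple of a solution of $\mathcal P(0,\pm1)$ to a solution of $\mathcal P(\pi,\zeta)$ shows that

$$d(\pi,\zeta\pm s)\le d(\pi,\zeta)+s\,d(0,\pm1)\quad\text{for } s\ge0.\tag{9}$$

Both curves are therefore graphs of continuous functions. They are the boundaries of the regions above $G^+$ and below $G^-$, which is how they are introduced in [11]. A line lies *between* them if it is nowhere above $G^+$ and nowhere below $G^-$.

**Theorem 4** (tangency characterization). *Among the lines through $(r_0,0)$ that lie between $G^+$ and $G^-$, the greatest slope is $\bar\delta$. Let $L$ be the line through $(r_0,0)$ with this slope.*

(a) *If $L$ meets $G^+$ at $(\zeta^*,\delta^*)$, then every solution to $\mathcal P(1,\zeta^*)$ is a master fund of positive type, with $\Delta^*=\zeta^*-r_0>0$.*

(b) *If $L$ meets $G^-$ at $(-\zeta^*,-\delta^*)$, then every solution to $\mathcal P(-1,\zeta^*)$ is a master fund of negative type, with $\Delta^*=\zeta^*+r_0>0$.*²

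(c) *The maximum of $\bar\delta$ over all $r_0$ is $c$. The curve $G^+$ has the asymptote $\delta=c(\zeta-\hat r_0^-)$ on the right, and $G^-$ has the asymptote $\delta=c(\zeta-\hat r_0^+)$ on the left.*

**Proof.** The line through $(r_0,0)$ with slope $\lambda$ lies between the curves exactly when

$$\lambda(\zeta-r_0)\le d(1,\zeta)\quad\text{and}\quad\lambda(\zeta+r_0)\le d(-1,\zeta)\quad\text{for all }\zeta.$$

This says that $\lambda\ell\le f$ on the portfolios of price $\pm1$. By homogeneity and continuity, it is equivalent to $\lambda\ell\le f$ on $\mathbb R^n$. That inequality holds for $\lambda=\bar\delta$ by (1), and it fails at a basic fund for every $\lambda>\bar\delta$.

In (a) and (b), any solution $x^*$ is nonzero and has $\ell(x^*)=\Delta^*$ and $f(x^*)=\bar\delta\,\ell(x^*)$. By Theorem 1(d), $\Delta^*>0$ and $x^*$ is $\Delta^*$ times a basic fund. Hence $x^*$ solves $\mathcal P_0(\Delta^*)$.

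The first claim in (c) is contained in Theorem 2(b). By (9), the functions $d(1,\zeta)/c-\zeta$ and $d(-1,\zeta)/c-\zeta$ are nonincreasing. As $\zeta\to\infty$ they tend to their infima, which by (3) are $-\hat r_0^-$ and $\hat r_0^+$. These limits give the two asymptotes. $\square$

² Two evident sign slips in the cited version of [11] are corrected here. Its Theorem 4(b) refers to the solution set for price $1$ where price $-1$ is meant. In its Theorem 3(b), the expected gain of a master fund of negative type should be $-r_0+\Delta^*$.

## 6 Examples of Borderline Behavior

Two examples show that the extrema in (3) may or may not be attained, and that the threshold interval can be any nonempty compact interval.

**Example 1** (prescribed thresholds, both attained). Fix $a\le b$, $w>0$ and two different means $\bar r_1,\bar r_2$. On six equally likely scenarios, let $r_i-\bar r_i$ take, in order, the values

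$$2(\bar r_i-a),\quad-2(\bar r_i-a),\quad2(\bar r_i-b),\quad-2(\bar r_i-b),\quad2w,\quad-2w.$$

For the lower-range deviation $\mathcal D(X)=EX-\min X$, we get

$$f=2\max\{\,|m-ap|,\ |m-bp|,\ w|p|\,\}.$$

This vanishes only when $p(x)=m(x)=0$, that is, at $x=0$. Thus A1–A3 hold, and $c=2$.

At price $1$ we have $m-f/c\le a$, with equality once $m\ge b+w$. At price $-1$ we have $f/c-m\ge b$, with equality once $m\ge w-a$. Hence $\hat r_0^-=a$ and $\hat r_0^+=b$, and both extrema are attained. There is a master fund of positive type at $r_0=a$ and one of negative type at $r_0=b$. When $a=b=r_0$, the two types coexist.

**Example 2** (standard deviation, neither attained). Let $\mathcal D$ be standard deviation, and let $u$ minimize $f$ at price $1$. If $p(y)=0$, the quadratic $s\mapsto f(u+sy)^2$ is least at $s=0$, so the gains of $u$ and $y$ are uncorrelated. With (4), this gives

$$f(\pm u+y)=\sqrt{f(u)^2+f(y)^2}>f(y)\ge c\,m(y).$$

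Every portfolio of price $\pm1$ has the form $\pm u+y$. Hence $f/c-m>\mp m(u)$ at price $\pm1$. The difference between the two sides tends to $0$ along $y=sz$ as $s\to\infty$. Therefore $\hat r_0^-=\hat r_0^+=m(u)$, and neither extremum is attained. This recovers the classical threshold of [9], at which there is no master fund of either type.

## 7 Conclusions

Under assumptions A1–A3, the threshold theory of [11] reduces to a comparison with one portfolio of price zero. The three infima in (5) determine the possible signs of the prices of basic funds, the existence of master funds, and the Lagrange multipliers. Because nothing is differentiated, nonsymmetric deviation measures, discrete distributions and instruments involving options need no separate treatment.
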